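\documentclass[oneside,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cov}{Cov}

\title{Learning Halfspaces with Constant Malicious Noise Rate:\\
Optimal Sample Complexity in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

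\begin{document}
\maketitle

\begin{abstract}
Halfspaces in $\R^d$ with margin $\gamma=\Omega(\log(1/\epsilon)/\sqrt d)$ over a log-concave mixture can be learned to error $\epsilon$ at a constant malicious noise rate. The known guarantee, due to Shen, uses $O(d\log^4\frac{d}{\epsilon\delta})$ samples and polynomial time. We prove that the sample complexity of this problem is
\[
\Theta\Big(\frac{\log^2(1/\epsilon)}{d\gamma^4}+\log\frac1\delta\Big),
\]
and we attain it in time nearly linear in the size of the sample. The first term is below both $d$ and $1/\gamma^2$; at constant error it is a constant already for $\gamma=d^{-1/4}$. The upper bound uses one corrupted batch to build a low-dimensional embedding for a second batch. The lower bound uses an adversary that hides a heavy-tailed direction in Gaussian-looking data. If the adversary may also see future samples, we show that the sample complexity rises to $\Theta(1/\gamma^2+\log(1/\delta))$.
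\end{abstract}

\section{Introduction}

We consider PAC learning of halfspaces from data that an adversary has partly written. The model goes back to Valiant \cite{Val85} and to Kearns and Li \cite{KL93}. Let $D$ be a distribution on $\R^d\times\{-1,1\}$ with marginal $D_X$ on $\R^d$. A unit vector $w$ stands for the halfspace $x\mapsto\sign(w\cdot x)$, whose error is $\err_D(w):=\Pr_{(x,y)\sim D}(y\ne\sign(w\cdot x))$.

\begin{definition}[Learning with malicious noise]\label{def:mal}
The labels of $D$ are given by an unknown unit vector $w^*$. For each request of the learner an independent coin is tossed. With probability $1-\eta$ the learner receives a fresh \emph{clean} sample from $D$. Otherwise it receives a \emph{dirty} sample chosen by a computationally unbounded adversary, who knows $D$, $w^*$, the algorithm, and everything that has happened so far. Given $\epsilon$ and $\delta$, the learner must output a unit vector $\hat w$ with $\err_D(\hat w)\le\epsilon$ with probability at least $1-\delta$.
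\end{definition}

The adversary is free to return clean samples, so we treat $\eta$ as a known upper bound on the noise rate.

For general $D$, no learner tolerates a rate above $\epsilon/(1+\epsilon)$ \cite{KL93}. Efficient learners reach $\eta=\Omega(\epsilon)$ for isotropic log-concave marginals \cite{ABL17}, and roughly $\eta=\Omega(\epsilon\gamma)$ under a margin $\gamma$ \cite{Ser03,LS11}. Talwar \cite{Tal20} combined a margin with a log-concave mixture and obtained $\eta=\Omega(\gamma)$. In the same setting Shen \cite{Shen25} obtained a constant rate, using $O(d\log^4\frac{d}{\epsilon\delta})$ samples and the ellipsoid method.

The cost of this robustness has not been determined. The paper \cite{Shen25} remarks that random projection would reduce the sample size to $1/\gamma^2$ times logarithmic factors, and it leaves a nearly linear-time algorithm as an open problem. Subsequent work extends the guarantee to sparse halfspaces \cite{ZS25}, to several classes and nasty noise \cite{AZ26}, and to higher-degree certificates \cite{Li26}. We ask: how many samples does learning at a constant malicious noise rate require, and can it be done in about the time needed to read them?

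\subsection{Main results}

We answer both questions under the two assumptions of \cite{Shen25}.

\begin{assumption}[Large margin]\label{as:margin}
For $(x,y)\sim D$ we have $y\,w^*\cdot x\ge\gamma$ almost surely.
\end{assumption}

\begin{assumption}[Log-concave mixtures]\label{as:mix}
$D_X=\frac1k\sum_{j=1}^kD_j$, where each $D_j$ is log-concave, with a mean of norm at most $r$ and covariance $\Sigma_j\preceq\frac1dI$.
\end{assumption}

\begin{theorem}[Main result]\label{thm:main}
Let $\epsilon\in(0,\frac23)$, $\delta\in(0,1)$, $k\ge1$ and $\eta<\frac1{k+1}$, and put $\Delta:=1-(k+1)\eta$. Suppose that Assumptions~\ref{as:margin} and \ref{as:mix} hold with any $r$ and with
\begin{equation}\label{eq:margin}
\gamma\sqrt d\ \ge\ \max\Big\{16\log\frac2\epsilon,\ \ 2^{13}k\sqrt{\eta/\Delta}\Big\}.
\end{equation}
Then Algorithm~\ref{alg:main} draws at most $2n$ samples, where
\[
n=\mathrm{poly}(k/\Delta)\cdot\Big(\frac{\log^2(2/\epsilon)}{d\gamma^4}+\log\frac2\delta\Big),
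\]
and with probability at least $1-\delta$ it returns $\hat w$ with $\err_D(\hat w)\le\epsilon$. Its running time is $nd\cdot\mathrm{poly}\big(k/\Delta,\log\frac{d(2+r)}{\delta}\big)$.
\end{theorem}

\begin{remark}[Comparison with \cite{Shen25}]
The main theorem of \cite{Shen25} assumes $\gamma\sqrt d\ge16\log(2/\epsilon)$, $k\le64$, $\eta\le2^{-32}$ and $r\le2\gamma$. In that range $\Delta\ge\frac12$ and the second entry in \eqref{eq:margin} is below $16$, so Theorem~\ref{thm:main} covers every such instance. At the smallest permitted margin, the sample size falls from $O(d\log^4\frac d{\epsilon\delta})$ to $O(d/\log^2\frac2\epsilon+\log\frac2\delta)$. At larger margins the saving is polynomial. For fixed $\epsilon$ and $\delta$, we need $O(d^{1/3})$ samples at $\gamma=d^{-1/3}$ and $O(1)$ samples at $\gamma=d^{-1/4}$. See Table~\ref{tab}.
\end{remark}

\begin{remark}[Noise tolerance]
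Fix $k\ge2$ and $\eta<\frac1{k+1}$. For small $\epsilon$ only the first entry in \eqref{eq:margin} matters, while learning is impossible at $\eta=\frac1{k+1}$ (Appendix~\ref{app:break}). Our sample and time bounds thus hold at every constant rate below the breakdown point.
\end{remark}

\begin{table}[t]
\caption{Learning with a margin over a mixture of $k=O(1)$ log-concave distributions. The last column treats the noise rate as a constant.}\label{tab}
\centering\def\arraystretch{1.4}
\resizebox{\textwidth}{!}{\begin{tabular}{llll}
\hline
Work & Noise rate & Time & Samples\\\hline
\cite{Shen25}, main theorem & $2^{-32}$ & polynomial & $O(d\log^4\frac d{\epsilon\delta})$\\
\cite{Shen25}, remark & $2^{-32}$ & polynomial & $O(\frac1{\gamma^2}\log^5\frac1{\gamma\epsilon\delta})$\\
\cite{AZ26}, two classes & $2^{-14}$ (nasty noise) & polynomial & $O(d\log d+\log\frac1{\epsilon\delta})$\\
\textbf{Theorem~\ref{thm:main}} & any $\eta<\frac1{k+1}$ & nearly linear & $O\big(\frac{\log^2(1/\epsilon)}{d\gamma^4}+\log\frac1\delta\big)$\\
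\textbf{Theorem~\ref{thm:lower}} & any $\eta>0$ & unrestricted & $\Omega\big(\frac{\log^2(1/\epsilon)}{d\gamma^4}+\log\frac1\delta\big)$\\\hline
\end{tabular}}
\end{table}

The sample size is optimal in $d$, $\gamma$, $\epsilon$ and $\delta$ simultaneously.

\begin{theorem}[Matching lower bound]\label{thm:lower}
For every $\eta\in(0,\frac12)$ there are $c,\epsilon_0,\delta_0>0$ with the following property. Let $d,k\ge1$, $\epsilon\le\epsilon_0$, $\delta\le\delta_0$, $\gamma\sqrt d\ge16\log(2/\epsilon)$ and $r\ge2\gamma$. If a learner draws at most $n$ samples and meets Definition~\ref{def:mal} for all $D$ satisfying Assumptions~\ref{as:margin} and \ref{as:mix}, then
\[
n\ge c\Big(\frac{\log^2(2/\epsilon)}{d\gamma^4}+\log\frac2\delta\Big).
\]
\end{theorem}

In Definition~\ref{def:mal}, as in \cite{Shen25}, the adversary knows the past and not the future. Theorem~\ref{thm:main} has to use this. Say that an adversary has \emph{lookahead} if it sees all the coins and all the clean samples before choosing any dirty sample.

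\begin{theorem}[Lookahead]\label{thm:look}
Against adversaries with lookahead, Theorems~\ref{thm:main} and \ref{thm:lower} both hold with $\frac{\log^2(2/\epsilon)}{d\gamma^4}$ replaced by $\frac1{\gamma^2}$. The learner is Algorithm~\ref{alg:main} without its embedding step.
\end{theorem}

We have not optimized the factor $\mathrm{poly}(k/\Delta)$. Its numerical value is much larger than the constant in \cite{Shen25}, so the comparisons above are asymptotic. The lower bounds concern learners that output a halfspace, as Definition~\ref{def:mal} requires.

\subsection{Overview of our techniques}

Write $\sigma=1/\sqrt d$ and $L=\log(2/\epsilon)$. It is enough to find a unit vector that has margin $2\sigma L$ on the $k$ component means.

\medskip\noindent\textbf{1) Embedding with a corrupted batch.}
Take $k=1$, and let $m$ be the mean of $yx$, with $\norm m\approx\gamma$. The average of $n\ll1/\gamma^2$ clean samples has norm at most about $1/\sqrt n$, and its inner product with $m$ is about $\gamma^2$. So the projection of $m$ on the span of the samples has length at least about $\gamma^2\sqrt n$, and dirty samples only enlarge the span. This length reaches $\sigma L$ at $n\approx L^2/(d\gamma^4)$. A second batch, projected on the span, is then an $n$-dimensional instance with enough margin, which $O(n)$ samples can solve.

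\medskip\noindent\textbf{2) Outlier removal outside a small subspace.}
Projecting exactly is too slow. We instead compute weights, and a subspace $W$ of dimension $O(k)$, such that the weighted data have small second moments on $W^\perp$. On the first batch this turns the data matrix itself into a fast substitute for the projection. On the second batch it controls the dirty points outside $W$, and counting neighbors controls them inside $W$. The target then has small reweighted hinge loss, and any vector of small loss has a margin on every mean.

\medskip\noindent\textbf{3) Hiding a heavy-tailed direction.}
A Gaussian component needs only margin $\sigma\sqrt L$. To get the factor $L^2$ in the lower bound, we must force the learner to correlate with a direction $u$ in which $D$ has an exponential tail. Our adversary leaks $u$ gradually through dirty samples that look Gaussian. The tail events of later clean samples would expose the leak, so the adversary also produces decoy tail events that point at clean samples. Several explanations of the data then have exactly the same likelihood, and no halfspace suits them all.

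\subsection{Related works}

The closest work is \cite{Shen25}, which builds on \cite{Tal20}. Zeng and Shen \cite{ZS25} learn $s$-sparse halfspaces in this setting from $s^2\,\mathrm{polylog}(d)$ samples. They also state a sample lower bound that does not depend on $\gamma$; by Theorem~\ref{thm:main}, such a bound cannot hold uniformly over the margins considered here. Adhikari and Zeng \cite{AZ26} prune by clustering before minimizing a hinge loss. They handle nasty noise and several classes, which we do not. Li \cite{Li26} studies outlier removal with sum-of-squares certificates of degree $2t$, in time $n^{O(t)}$ and at rates up to a quarter of the pancake density. For a single isotropic log-concave marginal, nearly linear time is known at rate $\eta=O(\epsilon)$ \cite{Shen23}.

Several of our tools are borrowed. Projection on the span of a sample is used to preserve margins in the noiseless setting by Balcan, Blum and Vempala \cite{BBV06}. Bounding the value of a reweighted hinge loss by a variance constraint is due to \cite{ABL17}. Our filter combines two ideas of Diakonikolas, Kane, Kongsgaard, Li and Tian: filtering until few large eigenvalues remain \cite{DKKLT21}, and measuring progress by the trace of a matrix power \cite{DKKLT22}. See \cite{DHL19} for earlier fast filters. Counting neighbors is a standard step in list decoding. Lemma~\ref{lem:barrier} is a variant of a subset-selection lemma of \cite{CSV17}, proved with the barrier of \cite{BSS12} and the random shifts of \cite{SV13}. Gradient descent is nested in a low-dimensional cutting-plane method in \cite{GAG21}.

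The one-dimensional density in our lower bound is a one-sided version of Huber's \cite{Hub64}. Polynomial gaps between oblivious and adaptive contamination were shown for Gaussian mean testing in \cite{CHLLN23}, by correlating dirty samples with clean ones. Theorem~\ref{thm:look} is a gap of the same kind.

\subsection{Roadmap}

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:guar} its analysis, and Section~\ref{sec:con} some open questions. The appendix contains the remaining proofs, including those of Theorems~\ref{thm:lower} and \ref{thm:look}.

\section{Preliminaries}\label{sec:pre}

We write $\norm\cdot$ for the Euclidean and operator norms, $P_W$ for the orthogonal projection on $W$, and $t_+=\max\{t,0\}$. Logarithms are natural. The notation $\Ot$ hides a factor $\mathrm{poly}(k/\Delta,\log\frac{d(2+r)}\delta)$. Time counts real arithmetic operations and Gaussian draws. Diagonalizing a symmetric $h\times h$ matrix is charged $\mathrm{poly}(h)$, and is needed only for $h=\Ot(1)$. Our parameters are
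\begin{gather*}
\sigma=\frac1{\sqrt d},\qquad L=\log\frac2\epsilon>1,\qquad \beta=\frac{\Delta}{2^{24}k^2},\qquad \xi=\eta+3\beta,\qquad \Gamma_0=\frac{4\sqrt k\,\sigma L}{\beta},\\
n=\Big\lceil\beta^{-5}\Big(\frac{L^2}{d\gamma^4}+\log\frac2\delta\Big)\Big\rceil,\qquad N=\frac nk,\qquad R=r+\sqrt{\frac{8n}\delta},\qquad s_p^2=\sigma^2\Big(5+\frac{8p}{\beta N}\Big).
\end{gather*}

We replace each sample $(x,y)$ by $z=yx$. The support of $D_j$ is convex and misses the slab $|w^*\cdot x|<\gamma$, so the label is constant on it. Hence a clean $z$ from component $j$ is log-concave, with covariance $\Sigma_j\preceq\sigma^2I$ and a mean $m_j$ that satisfies $w^*\cdot m_j\ge\gamma$ and $\norm{m_j}\le r$. A \emph{batch} is a list of $n$ points $z$ from consecutive requests, in which any point of norm above $R$ has been replaced by $0$.

\begin{definition}[Regular list]\label{def:reg}
A list $z_1,\dots,z_n\in\R^p$ with norms at most $R$ is \emph{$s$-regular around} $c_1,\dots,c_k$ if there are disjoint sets $G_1,\dots,G_k\subseteq[n]$, called \emph{cores}, such that, writing $g_i:=z_i-c_j$ for $i\in G_j$,
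\[
|G_j|\ge(1-\xi)N\qquad\text{and}\qquad\sum_{i\in G_j}g_ig_i^\top\preceq Ns^2I\qquad\text{for all }j.
\]
We put $G=\bigcup_jG_j$ and $B=[n]\setminus G$.
\end{definition}

The cores are unknown to the learner. Since $1-(k+1)\xi\ge\Delta/2$, we have
\begin{equation}\label{eq:sizes}
k\xi\le1,\qquad|B|\le\xi n,\qquad|G_j|\ge\max\{N/2,\ \xi n+\Delta N/2\}.
\end{equation}

\begin{definition}[Good pair]\label{def:good}
Weights $q\in[0,1]^n$ and a subspace $W\subseteq\R^p$ form a \emph{good pair} for an $s$-regular list if $\dim W\le24k$, if $Q_j:=\sum_{i\in G_j}q_i\ge N/4$ for all $j$, and if
\begin{equation}\label{eq:good}
\sum_{i=1}^nq_i(z_i\cdot v)^2\le36ns^2\norm v^2\qquad\text{for all }v\in W^\perp.
\end{equation}
\end{definition}

For a margin level $\Gamma$ and a set $T\subseteq[n]$, the reweighted hinge loss is
\[
\ell(v;q\circ T):=\sum_{i\in T}q_i(\Gamma-v\cdot z_i)_+,\qquad\ell(v):=\ell(v;q\circ[n]).
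\]

\section{Main Algorithm}\label{sec:alg}

\subsection{The approach of \cite{Shen25}}

The algorithm of \cite{Shen25} finds weights that make the second moment of the sample $O(\gamma^2)$ in every direction, and then minimizes the reweighted hinge loss. A clean point may have norm about $1$, so the second-moment matrix of $n$ such points has norm at least about $1/n$. The weights can therefore exist only when $n\gtrsim1/\gamma^2$. By Theorem~\ref{thm:look}, the same threshold binds any analysis that remains valid under lookahead. To get below it we must use the order in which the samples arrive.

\subsection{Our algorithm}

Algorithm~\ref{alg:main} fixes a linear map $A$ from the first batch before it requests the second. The clean points of the second batch are thus independent of $A$. When $\gamma<8\Gamma_0$ we can afford $1/\gamma^2$ samples, and we take $A=I$.

\begin{algorithm}[h]
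\caption{Main Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Sample access, and $\epsilon,\delta,\gamma,r,k,\eta$.
\STATE $A\gets I$, $p\gets d$, $\Gamma\gets\gamma$.
\STATE\label{st:embed} Embedding, performed only if $\gamma\ge8\Gamma_0$: draw a batch $z_1,\dots,z_n$, and let $(q,W)$ be the output of Algorithm~\ref{alg:filter} on it with $s=s_d$. Set $p\gets\dim W+n$, $\Gamma\gets\Gamma_0$, and
\begin{equation}\label{eq:A}
Ax:=\Big(P_Wx,\ \Big(\frac{\sqrt{q_i}\;z_i\cdot P_{W^\perp}x}{6s\sqrt n}\Big)_{i=1}^n\Big)\in W\oplus\R^n\cong\R^p .
\end{equation}
\STATE Draw a fresh batch, and from now on let $z_1,\dots,z_n\in\R^p$ be its image under $A$.
\STATE\label{st:filter} Let $(q,W)$ be the output of Algorithm~\ref{alg:filter} on this list with $s=s_p$.
\STATE\label{st:prune} Pruning: let $\rho=10s\sqrt{k/\Delta}$. Set $q_i\gets0$ if fewer than $\xi n+\Delta N/4$ indices $i'\in[n]$ satisfy $\norm{P_W(z_i-z_{i'})}\le2\rho$.
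\STATE\label{st:solve} Find $\hat v$ with $\norm{\hat v}\le\sqrt2$ and $\ell(\hat v)\le N\Gamma/16$, using Lemma~\ref{lem:solver}.
\RETURN $\hat w=A^\top\hat v/\norm{A^\top\hat v}$.
\end{algorithmic}
\end{algorithm}

The image of the second batch is never written out. We access it through \emph{data products}, meaning products of the $n\times p$ matrix with rows $z_i$, or of its transpose, with a vector. By \eqref{eq:A}, each costs $O(nd)$.

Algorithm~\ref{alg:filter} lowers weights by the following routine, whose input is a matrix $Y\succeq0$.

\medskip\noindent\textsc{Downweight}$(Y)$: Compute the scores $\tau_i=z_i^\top Yz_i$. Repeat the simultaneous update $q_i\gets q_i(1-\tau_i/\max_{i':q_{i'}>0}\tau_{i'})$ until $\sum_iq_i\tau_i$ is at most half of its initial value.

\begin{algorithm}[h]
\caption{Soft Outlier Removal Outside a Subspace}\label{alg:filter}
\begin{algorithmic}[1]
\REQUIRE $z_1,\dots,z_n\in\R^p$ and $s>0$.
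\STATE $q\gets(1,\dots,1)$, $V\gets\{0\}$, $\lambda\gets ns^2$, $K\gets24k$, $a\gets\lceil\log_2(2p)\rceil$.
\LOOP
\STATE Let $M=P_{V^\perp}(\sum_iq_iz_iz_i^\top)P_{V^\perp}$ and $Y=M^a\Pi\Pi^\top M^a$, where $\Pi\in\R^{p\times h}$ has fresh independent $\mathcal N(0,1/h)$ entries and $h=\Ot(1)$ is given in Appendix~\ref{app:filter}.
\STATE \textbf{if} $\tr(YM)\le12\lambda\tr Y$ \textbf{then} leave the loop;
\STATE \textbf{else if} $\norm Y\ge\tr Y/K$ \textbf{then} add a top eigenvector of $Y$ to $V$;
\STATE \textbf{else} \textsc{Downweight}$(Y)$.
\ENDLOOP
\WHILE{$M_V:=P_V(\sum_iq_iz_iz_i^\top)P_V$ has at least $K$ eigenvalues above $12\lambda$}
\STATE \textsc{Downweight}$(\sum_{b=1}^Kf_bf_b^\top/\nu_b)$, where $(\nu_b,f_b)$ are the top $K$ eigenpairs of $M_V$.
\ENDWHILE
\RETURN $q$, and the span $W$ of the eigenvectors of $M_V$ with eigenvalue above $12\lambda$.
\end{algorithmic}
\end{algorithm}

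The component means can account for at most $k$ large directions. If the excess second moment is spread over many more directions than that, it comes from outliers, and downweighting is safe. Otherwise we set one direction aside. The second loop reduces the directions set aside to $O(k)$. If any loop exceeds the iteration bound proved for it below, the algorithm stops and returns an arbitrary unit vector.

\section{Performance Guarantees}\label{sec:guar}

We first analyze the algorithm on a fixed regular list, and then show that batches are regular with high probability.

\subsection{Deterministic results}

Throughout this subsection $p\le\max\{d,2n\}$, $s\ge\sigma$ and $\sigma\le\Gamma\le R$.

\begin{assumption}[Regularity]\label{as:reg}
The list $z_1,\dots,z_n\in\R^p$ is $s$-regular around $c_1,\dots,c_k$.
\end{assumption}

\begin{assumption}[Separated cores]\label{as:sep}
There is a unit vector $v^*$ with $v^*\cdot c_j\ge\Gamma$ for all $j$ and $\sum_{i\in G}(\Gamma-v^*\cdot z_i)_+\le N\Gamma/64$.
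\end{assumption}

\begin{theorem}[Main deterministic result]\label{thm:det}
Suppose that Assumptions~\ref{as:reg} and \ref{as:sep} hold, with
\begin{equation}\label{eq:scond}
s\le\Gamma/6\qquad\text{and}\qquad ks\sqrt{\xi/\Delta}\le2^{-11}\Gamma .
\end{equation}
With probability at least $1-\delta/4$ over the matrices $\Pi$, Steps~\ref{st:filter}--\ref{st:solve} of Algorithm~\ref{alg:main} return $\hat v$ with $\norm{\hat v}\le\sqrt2$ and $\hat v\cdot c_j\ge\Gamma/4$ for all $j$. They use $\Ot(1)$ data products and $\Ot(n^2+p)$ further operations.
\end{theorem}

The theorem rests on three lemmas, one for each step.

\begin{lemma}[Outlier removal]\label{lem:filter}
Under Assumption~\ref{as:reg}, with probability at least $1-\delta/4$, Algorithm~\ref{alg:filter} returns a good pair with $\sum_{i\in G}(1-q_i)\le\xi n/2$. It uses $\Ot(1)$ data products and $\Ot(n^2+p)$ further operations.
\end{lemma}

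\begin{lemma}[Pruning]\label{lem:prune}
Suppose that Assumptions~\ref{as:reg} and \ref{as:sep} hold and that $(q,W)$ is as in Lemma~\ref{lem:filter}. After Step~\ref{st:prune} the pair is still good, and $\ell(v^*;q\circ B)\le42ns\sqrt{\xi/\Delta}$.
\end{lemma}

\begin{lemma}[Hinge loss minimization]\label{lem:solver}
Suppose that $(q,W)$ is good, that $s\le\Gamma/6$, and that $\ell(v^*)\le3N\Gamma/64$ for some unit vector $v^*$. Then a vector $\hat v$ with $\norm{\hat v}\le\sqrt2$ and $\ell(\hat v)\le N\Gamma/16$ can be found with $\Ot(1)$ data products and $\Ot(n+p)$ further operations.
\end{lemma}

The saving in samples comes from the next lemma. We apply it with $s$ possibly far larger than $\gamma$, when the first batch is too small to estimate any of the means.

\begin{lemma}[Embedding]\label{lem:embed}
Let $z_1,\dots,z_n\in\R^d$ be $s$-regular around $m_1,\dots,m_k$. Suppose that $\norm{P_Ug_i}\le\gamma/2$ for all $i\in G$, where $U=\mathrm{span}(m_1,\dots,m_k)$. For any good pair, the map \eqref{eq:A} has $\norm A\le1$, and there is a unit vector $v^*$ with
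\[
v^*\cdot Am_j\ge\frac{\gamma^2}{2(\gamma+14s\sqrt k)}\qquad\text{for all }j .
\]
\end{lemma}

\subsection{Statistical results}

\begin{proposition}\label{prop:reg}
Suppose that Assumptions~\ref{as:margin} and \ref{as:mix} hold and that $n\ge\beta^{-5}\log(2/\delta)$. Let $A:\R^d\to\R^p$ be a linear map with $\norm A\le1$, independent of the coins and clean draws of a batch. With probability at least $1-\delta/4$, for every choice of the dirty samples, the image of the batch is $s_p$-regular around $Am_1,\dots,Am_k$. Moreover, the core $G_j$ consists of clean samples of component $j$, and $\norm{P_Ug_i}\le\sigma\sqrt{2k/\beta}$ for all $i\in G$, where $U=\mathrm{span}(Am_1,\dots,Am_k)$.
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We apply Proposition~\ref{prop:reg} to the first batch with the identity map, and to the second batch conditionally on $A$. There are at most two batches and two runs of Algorithm~\ref{alg:filter}, so all of them succeed with probability at least $1-\delta$. We work on this event.

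The choice of $n$ gives $N\ge\beta^{-3}\Gamma_0^2/(16k^2\gamma^4)\ge512\,\beta^{-2}\Gamma_0^2/\gamma^4$. Since $d\sigma^2=1$,
\begin{equation}\label{eq:sd}
s_d^2=5\sigma^2+\frac8{\beta N}\le5\sigma^2+\frac{\beta\gamma^4}{64\Gamma_0^2}.
\end{equation}
We claim that the list in Step~\ref{st:filter} satisfies Assumption~\ref{as:sep} with $c_j=Am_j$, and that
\begin{equation}\label{eq:sp}
s_p^2\le5\sigma^2+\beta\Gamma^2 .
\end{equation}

\noindent\textbf{Case 1: $\gamma<8\Gamma_0$.} Here $A=I$ and $\Gamma=\gamma$, so \eqref{eq:sp} follows from \eqref{eq:sd}. The vector $v^*=w^*$ has zero loss on the cores.

\medskip\noindent\textbf{Case 2: $\gamma\ge8\Gamma_0$.} Here $\Gamma=\Gamma_0$. Lemma~\ref{lem:embed} applies to the first batch because $\sigma\sqrt{2k/\beta}\le\Gamma_0\le\gamma/2$. From $5\sigma^2\le\beta\Gamma_0^2$ and \eqref{eq:sd} we get $s_d\le\sqrt\beta\,\gamma^2/\Gamma_0$. Thus both $\gamma$ and $14s_d\sqrt k$ are at most $\gamma^2/(8\Gamma_0)$, and the lemma gives a unit vector $v^*$ with $v^*\cdot Am_j\ge2\Gamma$ for all $j$.

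Since $p\le2n$, we have $8p\sigma^2/(\beta N)\le16k\sigma^2/\beta\le\beta\Gamma^2$. This proves \eqref{eq:sp}, and also $s_p^2\le2\beta\Gamma^2$. Using $(t-\Gamma)_+\le t^2/(4\Gamma)$,
\[
\sum_{i\in G}(\Gamma-v^*\cdot z_i)_+\le\sum_{i\in G}(|v^*\cdot g_i|-\Gamma)_+\le\frac{ns_p^2}{4\Gamma}\le\frac{k\beta N\Gamma}2\le\frac{N\Gamma}{64},
\]
which completes the claim.

\medskip
In both cases $\Gamma\ge16\sigma L$ and $\Gamma\ge2^{13}\sigma k\sqrt{\eta/\Delta}$. So \eqref{eq:sp} gives $s_p^2\le(\frac5{256}+\beta)\Gamma^2\le\Gamma^2/36$, and
\[
\frac{k^2s_p^2\xi}\Delta\le\frac{k^2}\Delta\big(5\sigma^2\eta+15\sigma^2\beta+\beta\Gamma^2\big)\le(5\cdot2^{-26}+2^{-24}+2^{-24})\Gamma^2\le2^{-22}\Gamma^2 .
\]
Theorem~\ref{thm:det} now yields $A^\top\hat v\cdot m_j\ge\Gamma/4$. As $\norm{A^\top\hat v}\le\sqrt2$, we have $\hat w\cdot m_j\ge2\sigma L$ for all $j$. By Lemma~\ref{lem:facts}(c), the error on each component is at most $e^{1-2L}\le\epsilon$.

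A data product costs $O(nd)$. Condition \eqref{eq:margin} implies $L^2/(d\gamma^4)\le d$, so $n=\Ot(d)$ and $n^2+p=\Ot(nd)$. The total time is therefore $\Ot(nd)$.
\end{proof}

\section{Conclusion and Open Questions}\label{sec:con}

For a fixed number of components and a fixed positive noise rate below $\frac1{k+1}$, we determined the sample complexity of learning large-margin halfspaces over log-concave mixtures, and attained it in nearly linear time. The optimal dependence on $k$ and $\Delta$ remains open. We also do not know whether a learner that may output any classifier can save one of the two factors $\log(1/\epsilon)$, or whether the optimal sample size is attainable in one pass with $\Ot(d)$ memory.

\begin{thebibliography}{DKKLT22}\small
\bibitem[ABL17]{ABL17} P. Awasthi, M.-F. Balcan, and P. M. Long. The power of localization for efficiently learning linear separators with noise. \emph{J. ACM}, 2017.
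\bibitem[AZ26]{AZ26} R. Adhikari and S. Zeng. Efficient and noise-tolerant PAC learning of multiclass linear classifiers. arXiv:2605.18662, 2026.
\bibitem[BBV06]{BBV06} M.-F. Balcan, A. Blum, and S. Vempala. Kernels as features: On kernels, margins, and low-dimensional mappings. \emph{Machine Learning}, 2006.
\bibitem[BSS12]{BSS12} J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 2012.
\bibitem[CHLLN23]{CHLLN23} C. L. Canonne, S. B. Hopkins, J. Li, A. Liu, and S. Narayanan. The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination. \emph{FOCS}, 2023.
\bibitem[CSV17]{CSV17} M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. \emph{STOC}, 2017.
\bibitem[DHL19]{DHL19} Y. Dong, S. B. Hopkins, and J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. \emph{NeurIPS}, 2019.
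\bibitem[DKKLT21]{DKKLT21} I. Diakonikolas, D. M. Kane, D. Kongsgaard, J. Li, and K. Tian. List-decodable mean estimation in nearly-PCA time. \emph{NeurIPS}, 2021.
\bibitem[DKKLT22]{DKKLT22} I. Diakonikolas, D. M. Kane, D. Kongsgaard, J. Li, and K. Tian. Clustering mixture models in almost-linear time via list-decodable mean estimation. \emph{STOC}, 2022.
\bibitem[GAG21]{GAG21} E. Gladin, M. Alkousa, and A. Gasnikov. Solving convex min-min problems with smoothness and strong convexity in one group of variables and low dimension in the other. \emph{Automation and Remote Control}, 2021.
\bibitem[Hub64]{Hub64} P. J. Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.}, 1964.
\bibitem[KL93]{KL93} M. Kearns and M. Li. Learning in the presence of malicious errors. \emph{SIAM J. Comput.}, 1993.
\bibitem[Li26]{Li26} X. Li. Sum-of-squares degree barriers for the reweighted-hinge method in robust halfspace learning: A Christoffel-function characterization. arXiv:2606.17215, 2026.
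\bibitem[LS11]{LS11} P. M. Long and R. A. Servedio. Learning large-margin halfspaces with more malicious noise. \emph{NIPS}, 2011.
\bibitem[LV07]{LV07} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 2007.
\bibitem[Ser03]{Ser03} R. A. Servedio. Smooth boosting and learning with malicious noise. \emph{JMLR}, 2003.
\bibitem[She23]{Shen23} J. Shen. PAC learning of halfspaces with malicious noise in nearly linear time. \emph{AISTATS}, 2023.
\bibitem[She25]{Shen25} J. Shen. Efficient PAC learning of halfspaces with constant malicious noise rate. \emph{ALT}, 2025. arXiv:2410.01186.
\bibitem[SV13]{SV13} N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.}, 2013.
\bibitem[Tal20]{Tal20} K. Talwar. On the error resistance of hinge-loss minimization. \emph{NeurIPS}, 2020.
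\bibitem[Val85]{Val85} L. G. Valiant. Learning disjunctions of conjunctions. \emph{IJCAI}, 1985.
\bibitem[ZS25]{ZS25} S. Zeng and J. Shen. Attribute-efficient PAC learning of sparse halfspaces with constant malicious noise rate. arXiv:2505.21430, 2025.
\end{thebibliography}

\appendix

\section{Deterministic Results}

\subsection{Analysis of Algorithm~\ref{alg:filter}}\label{app:filter}

Write $M_q=\sum_iq_iz_iz_i^\top$. Regularity gives $\sum_{i\in G}g_ig_i^\top\preceq\lambda I$, where $\lambda=ns^2$.

\begin{lemma}\label{lem:safe}
Let $Y\succeq0$ satisfy $\tr(YM_q)>0$ and
\begin{equation}\label{eq:safe}
k\norm{Y^{1/2}M_qY^{1/2}}+\lambda\tr Y\le\tfrac16\tr(YM_q).
\end{equation}
Then \textsc{Downweight}$(Y)$ removes at most half as much weight from $G$ as from $B$.
\end{lemma}

\begin{proof}
Let $P$ project on the span of the $k$ vectors $Y^{1/2}c_j$. For $i\in G$ we have $\tau_i=\norm{PY^{1/2}z_i}^2+\norm{(I-P)Y^{1/2}g_i}^2$. Hence
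\[
\sum_{i\in G}q_i\tau_i\le\tr(PY^{1/2}M_qY^{1/2})+\sum_{i\in G}g_i^\top Yg_i\le k\norm{Y^{1/2}M_qY^{1/2}}+\lambda\tr Y\le\frac16\sum_iq_i\tau_i .
\]
The left side only decreases during the routine. Before each update, $\sum_iq_i\tau_i$ is more than half of its initial value, so $G$ carries at most a third of it. Each update removes weight from $i$ in proportion to $q_i\tau_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Let $T_0=1+\lceil4K^2(2a+1)\log(2+R^2/s^2)\rceil$, $\theta=1/(4K)$ and $h=\lceil8\theta^{-2}\log(8(n+p^2)T_0/\delta)\rceil$. Both $T_0$ and $h$ are $\Ot(1)$. In the first loop we track $\Phi=\tr M^{2a+1}$, and we write $\Psi=\tr M^{2a}$.

\medskip\noindent\textbf{The sketch.}
Let $(e_b)$ be an orthonormal eigenbasis of the current $M$. By Lemma~\ref{lem:facts}(b), with probability $1-\delta/4$, in each of the first $T_0$ rounds $\Pi^\top$ preserves the squared norms of all the vectors $M^az_i$, $e_b$ and $e_b\pm e_{b'}$ within a factor $1\pm\theta$. Assume this happens. By polarization, every entry of $\Pi\Pi^\top-I$ in the basis $(e_b)$ is at most $\theta$ in absolute value. Therefore
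\[
\tau_i\in(1\pm\theta)\norm{M^az_i}^2,\quad\tr Y\in(1\pm\theta)\Psi,\quad\tr(YM)\in(1\pm\theta)\Phi,\quad\norm{Y-M^{2a}}_F\le\theta\Psi .
\]
The power mean inequality gives $\Phi\ge p^{-1/(2a)}\Psi^{1+1/(2a)}\ge\norm M\Psi/\sqrt2$. It follows that
\begin{equation}\label{eq:top}
\tr(YM)\ge\tfrac12\norm M\tr Y .
\end{equation}
In particular $\norm M\le24\lambda$ when the first loop is left. (If $\tr Y=0$, then $M=0$.)

\medskip\noindent\textbf{A round that enlarges $V$.}
The added unit vector $v$ lies in $V^\perp$, and $v^\top M^{2a}v\ge\norm Y-\theta\Psi\ge\Psi/(2K)$. By Jensen's inequality,
\[
v^\top M^{2a+1}v\ge\Big(\frac\Psi{2K}\Big)^{1+1/(2a)}\ge\frac\Phi{4K^2}.
\]
The new matrix $M'$ is the compression of $M$ to $v^\perp$. Let $(f_b)$ be an orthonormal basis of $v^\perp$ that diagonalizes it. By Jensen's inequality again,
\[
\Phi'=\sum_b(f_b^\top Mf_b)^{2a+1}\le\sum_bf_b^\top M^{2a+1}f_b=\Phi-v^\top M^{2a+1}v\le\Big(1-\frac1{4K^2}\Big)\Phi .
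\]

\noindent\textbf{A round that lowers weights.}
The range of $Y$ lies in $V^\perp$, so $M_q$ may be replaced by $M$ in \eqref{eq:safe}. The two failed tests and \eqref{eq:top} give $\lambda\tr Y\le\tr(YM)/12$ and $k\norm Y\norm M\le2k\tr(YM)/K=\tr(YM)/12$. So \eqref{eq:safe} holds.

The new matrix satisfies $0\preceq M'\preceq M$. For each of its eigenpairs $(\nu,f)$ we have $f^\top M^{2a}f\ge(f^\top Mf)^{2a}\ge\nu^{2a}$. Hence, with $q'$ the new weights,
\[
\Phi'\le\tr(M^{2a}M')=\sum_iq_i'\norm{M^az_i}^2\le\frac{1+\theta}{2(1-\theta)}\Phi\le\frac34\Phi .
\]

Initially $\Phi\le(nR^2)^{2a+1}$. In a round that does not leave the loop, $\norm M>12\lambda$, so $\Phi>\lambda^{2a+1}$. The first loop therefore ends within $T_0$ rounds, and $\dim V\le T_0$.

\medskip\noindent\textbf{The second loop.}
For $Y=\sum_bf_bf_b^\top/\nu_b$ we have $\tr(YM_q)=K$, $\norm{Y^{1/2}M_qY^{1/2}}=1$ and $\lambda\tr Y\le K/12$. So \eqref{eq:safe} holds. Every update inside \textsc{Downweight} sets a positive weight to zero, so the whole algorithm makes at most $n$ updates, and the loop ends.

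\medskip\noindent\textbf{The output.}
We have $\dim W<K$. By Lemma~\ref{lem:safe}, $\sum_{i\in G}(1-q_i)\le|B|/2\le\xi n/2$, and so $Q_j\ge|G_j|/2\ge N/4$ by \eqref{eq:sizes}. Write $v\in W^\perp$ as $v_1+v_2$ with $v_1\in V^\perp$ and $v_2\in V\cap W^\perp$. Weights never increase, so
\[
(v^\top M_qv)^{1/2}\le\sqrt{24\lambda}\,\norm{v_1}+\sqrt{12\lambda}\,\norm{v_2}\le\sqrt{36\lambda}\,\norm v ,
\]
which is \eqref{eq:good}.

\medskip\noindent\textbf{Cost.}
We store $Y$ through its $p\times h$ factor $M^a\Pi$. This factor and all the scores take $O(ah)$ data products and projections on $V^\perp$. The trace, the norm and a top eigenvector of $Y$ come from the $h\times h$ Gram matrix of the factor. Before the second loop we compute the coordinates of all $P_Vz_i$, using $\dim V$ data products. Each of its at most $n$ rounds then costs $\Ot(n)$. All weight updates together cost $O(n^2)$.
\end{proof}

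\subsection{Analysis of the embedding and of pruning}

For a good pair, let $\bar z_j=Q_j^{-1}\sum_{i\in G_j}q_iz_i$. The Cauchy--Schwarz inequality and $Q_j\ge N/4$ give $\norm{\bar z_j-c_j}^2\le Ns^2/Q_j\le4s^2$ and $\norm{P_{W^\perp}\bar z_j}^2\le36ns^2/Q_j\le144ks^2$. Thus
\begin{equation}\label{eq:means}
\norm{\bar z_j-c_j}\le2s,\qquad\norm{P_{W^\perp}c_j}\le14s\sqrt k .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
By \eqref{eq:good}, $\norm{Ax}^2\le\norm{P_Wx}^2+\norm{P_{W^\perp}x}^2$, so $\norm A\le1$.

Let $x=\sum_j\alpha_jm_j$ be a convex combination, and put $\bar z=\sum_j\alpha_j\bar z_j$. Then $\norm x\ge w^*\cdot x\ge\gamma$. The vector $\bar z-x$ is a convex combination of the $g_i$, and $x\in U$. Hence
\[
\bar z\cdot x\ge\norm x^2-\frac\gamma2\norm x\ge\frac12\norm x^2 .
\]
We now bound $\bar z\cdot x$ from above. By \eqref{eq:means}, $\bar z\cdot P_Wx\le(\norm x+2s)\norm{Ax}$. For each $j$,
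\[
|\bar z_j\cdot P_{W^\perp}x|\le\Big(\frac1{Q_j}\sum_{i\in G_j}q_i(z_i\cdot P_{W^\perp}x)^2\Big)^{1/2}\le\frac{6s\sqrt n}{\sqrt{Q_j}}\norm{Ax}\le12s\sqrt k\,\norm{Ax}.
\]
Combining these bounds,
\[
\norm{Ax}\ge\frac{\norm x^2}{2(\norm x+14s\sqrt k)}\ge\frac{\gamma^2}{2(\gamma+14s\sqrt k)} .
\]
Let $x_0$ be the point of least norm in the convex hull of the $Am_j$. It satisfies $x_0\cdot Am_j\ge\norm{x_0}^2$ for all $j$, so $v^*=x_0/\norm{x_0}$ is as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
Call $i$ and $i'$ neighbors if $\norm{P_W(z_i-z_{i'})}\le2\rho$. We have $\sum_{i\in G_j}\norm{P_Wg_i}^2\le24kNs^2$, so at most $\Delta N/4$ indices in $G_j$ have $\norm{P_Wg_i}>\rho$. The others are pairwise neighbors, and there are at least $\xi n+\Delta N/4$ of them by \eqref{eq:sizes}. None of them is pruned. After pruning we therefore have $Q_j\ge|G_j|-\xi n/2-\Delta N/4\ge|G_j|/2\ge N/4$, and the pair is still good.

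Let $i$ be an index that is not pruned, and put $u^*=P_Wv^*$. Since $|B|\le\xi n$, the index $i$ has at least $\Delta N/4$ neighbors in $G$. Since $\sum_{i'\in G}(u^*\cdot g_{i'})^2\le ns^2$, one of them, say $i'\in G_j$, has $|u^*\cdot g_{i'}|\le2s\sqrt{k/\Delta}$. With \eqref{eq:means},
\[
u^*\cdot z_i\ge u^*\cdot c_j-2s\sqrt{k/\Delta}-2\rho\ge\Gamma-36s\sqrt{k/\Delta}.
\]
Hence $(\Gamma-v^*\cdot z_i)_+\le36s\sqrt{k/\Delta}+|z_i\cdot P_{W^\perp}v^*|$. We sum over $B$ and use the Cauchy--Schwarz inequality, \eqref{eq:good} and $k\xi\le1$:
\[
\ell(v^*;q\circ B)\le36\,\xi ns\sqrt{k/\Delta}+\sqrt{\xi n\cdot36ns^2}\le42ns\sqrt{\xi/\Delta}.\qedhere
\]
\end{proof}

\subsection{Analysis of reweighted hinge loss minimization}

\begin{proof}[Proof of Lemma~\ref{lem:solver}]
Let $\tau=N\Gamma/64$, and write $v^*=u^*+b^*$ with $u^*\in W$ and $b^*\in W^\perp$. Two data products give $\ell(v)$ and the subgradient $\nabla=-\sum_{i:\,v\cdot z_i<\Gamma}q_iz_i$. We have $\norm\nabla\le nR$, and $\norm{P_{W^\perp}\nabla}\le6ns\le n\Gamma$ by \eqref{eq:good}.

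Given $u$ in the unit ball of $W$, run $T=(128k)^2$ steps of projected subgradient descent on $b\mapsto\ell(u+b)$ over the unit ball of $W^\perp$. Start at $b_1=0$ and use the step size $\omega=1/(n\Gamma\sqrt T)$. With $\nabla_t$ the subgradient at $u+b_t$,
\[
\norm{b_{t+1}-b^*}^2\le\norm{b_t-b^*}^2-2\omega\,\nabla_t\cdot(b_t-b^*)+\omega^2n^2\Gamma^2 .
\]
Summing gives $\frac1T\sum_t\nabla_t\cdot(b_t-b^*)\le n\Gamma/\sqrt T=\tau/2$.

If $\ell(u+b_t)\le4\tau$ for some $t$, return $\hat v=u+b_t$. Otherwise, for every $t$,
\[
\tau<\ell(u+b_t)-\ell(v^*)\le\nabla_t\cdot(u-u^*)+\nabla_t\cdot(b_t-b^*),
\]
so the vector $\bar\nabla=\frac1T\sum_tP_W\nabla_t$ satisfies $\bar\nabla\cdot(u-u^*)>\tau/2$. This cannot happen if $W=\{0\}$. Put $\varrho=\tau/(2nR)=\Gamma/(128kR)$ and
\[
\mathcal K=\{u'\in W:\norm{u'}\le1,\ \norm{u'-u^*}\le\varrho\}.
\]
Every $u'\in\mathcal K$ has $\bar\nabla\cdot(u'-u)<0$, so we have separated $u$ from $\mathcal K$. A point $u$ outside the unit ball is separated from $\mathcal K$ by the direction $u$.

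Run the ellipsoid method in $W$ with these cuts, starting from the unit ball. Each cut shrinks the volume by a factor $e^{-1/(2\dim W+2)}$ or better, and $\mathcal K$ contains a ball of radius $\varrho/2$. So $\hat v$ is found within $O(k^2\log(2/\varrho))=\Ot(1)$ cuts.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}

\begin{proof}
Suppose that Algorithm~\ref{alg:filter} succeeds as in Lemma~\ref{lem:filter}. By Assumption~\ref{as:sep}, Lemma~\ref{lem:prune} and \eqref{eq:scond},
\[
\ell(v^*)\le\frac{N\Gamma}{64}+42Nks\sqrt{\xi/\Delta}\le\frac{3N\Gamma}{64},
\]
so Lemma~\ref{lem:solver} applies. For each $j$ we have $Q_j(\Gamma-\hat v\cdot\bar z_j)\le\ell(\hat v)\le N\Gamma/16$, and hence $\hat v\cdot\bar z_j\ge3\Gamma/4$. By \eqref{eq:means}, $\hat v\cdot c_j\ge3\Gamma/4-2\sqrt2\,s\ge\Gamma/4$. Pruning takes $\dim W$ data products and $O(kn^2)$ operations, and the other costs are given in the lemmas.
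\end{proof}

\section{Statistical Results}

Discarding a small fraction of the clean points lets us bound their second moments with no logarithmic loss.

\begin{lemma}\label{lem:barrier}
Let $g_1,\dots,g_m\in\R^p$ be independent, with $\E g_ig_i^\top\preceq\sigma^2I$. With probability at least $1-2e^{-\beta m/12}$, there is a set $T\subseteq[m]$ with $|T|\ge(1-\beta)m$ and $\sum_{i\in T}g_ig_i^\top\preceq\sigma^2(4m+8p/\beta)I$.
\end{lemma}

\begin{proof}
Let $\phi=\beta/(8\sigma^2)$. We scan the vectors and maintain a matrix $M$ and a number $u$ such that $M\prec uI$ and $\tr F\le\phi$, where $F=(uI-M)^{-1}$. Initially $M=0$ and $u=p/\phi$. For the next vector $g$, put $X=g^\top F^2g/\tr F^2$. We accept $g$ if $g^\top Fg+\phi X\le\frac12$. In that case we add $gg^\top$ to $M$ and $2X$ to $u$.

To check the invariant, let $F_1=((u+2X)I-M)^{-1}$, with the old $u$ and $M$. It commutes with $F$, and $F/(1+2\phi X)\preceq F_1\preceq F$. Since $g^\top F_1g\le\frac12-\phi X<1$, the matrix $F_1^{-1}-gg^\top$ is positive definite. By the Sherman--Morrison formula and the identity $F-F_1=2XFF_1$, the trace of its inverse is
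\[
\tr F_1+\frac{g^\top F_1^2g}{1-g^\top F_1g}\le\tr F-\frac{2X\tr F^2}{1+2\phi X}+\frac{X\tr F^2}{\frac12+\phi X}=\tr F .
\]

Given the past, $\E g^\top Fg\le\phi\sigma^2$ and $\E X\le\sigma^2$. So $g$ is rejected with probability at most $4\phi\sigma^2=\beta/2$. The increment of $\phi u$ lies in $[0,1]$ and has conditional mean at most $\beta/4$. By Lemma~\ref{lem:facts}(a), except with probability $e^{-\beta m/6}+e^{-\beta m/12}$, at most $\beta m$ vectors are rejected and $u$ grows by at most $\beta m/(2\phi)=4\sigma^2m$. Take $T$ to be the accepted set.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
A clean point of component $j$ has $\E\norm{z-m_j}^2\le1$. By Markov's inequality, with probability $1-\delta/8$ no clean point has norm above $R$, and so none is replaced by $0$. The events below concern the clean draws before any replacement.

Let $C_j$ index the clean samples of component $j$. By Hoeffding's inequality, $\big||C_j|-(1-\eta)N\big|\le\beta N$ except with probability $2e^{-2\beta^2n/k^2}$. In that case $N/3\le|C_j|\le5N/4$. Given the sets $C_j$, the vectors $g_i=A(z_i-m_j)$ for $i\in C_j$ are independent and have second moment at most $\sigma^2I$.

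Apply Lemma~\ref{lem:barrier} to these vectors, and then also discard those with $\norm{P_Ug_i}^2>2k\sigma^2/\beta$. Each vector has the latter property with probability at most $\beta/2$. So at most $\beta|C_j|$ of them do, except with probability $e^{-\beta|C_j|/6}$. The remaining set $G_j$ satisfies
\[
|G_j|\ge(1-2\beta)(1-\eta-\beta)N\ge(1-\xi)N,\qquad\sum_{i\in G_j}g_ig_i^\top\preceq\sigma^2(5N+8p/\beta)I=Ns_p^2I .
\]
Each exponent above is at least $\beta^3n$. These failure probabilities thus sum to at most $5k(\delta/2)^{1/\beta^2}\le\delta/8$. None of the events involves the dirty samples.
\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and \ref{thm:look}}

In this section $n$ is the sample size of an arbitrary learner, which we may assume draws exactly $n$ samples. Put $J=\lceil4/\eta\rceil\ge8$. ``Large $L$'' means that $L$ exceeds a constant depending only on $\eta$; this determines $\epsilon_0$. We take $\delta_0=1/(8J)$.

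For the sample lower bounds we use $k$ identical components with label $+1$. It is convenient to rescale, writing instances as $x=\sigma z/2$. Put
\[
\gamma_1=2\gamma/\sigma\ge32L,\qquad\alpha=\tfrac32\gamma_1=3\gamma\sqrt d .
\]
Call a distribution of $z$ \emph{admissible} if it is log-concave, has covariance at most $4I$, has a mean of norm at most $2\gamma_1$, and is supported on $\{w^*\cdot z\ge\gamma_1\}$ for some unit vector $w^*$. Assumptions~\ref{as:margin} and \ref{as:mix} then hold with $r=2\gamma$.

We will draw $\mu\sim\mathcal N(0,\frac{\alpha^2}dI)$ and $u\sim\mathcal N(0,\frac1dI)$. Call them \emph{typical} if $\norm\mu\in[\frac54\gamma_1,\frac74\gamma_1]$ and $\norm u\in[\frac12,2]$. By Chebyshev's inequality this fails with probability $O(1/d)$.

\subsection{Two lemmas}

\begin{lemma}\label{lem:cancel}
Let $a$ be uniform on $\mathbb Z_J$, and let $\pi$ be independent of $a$. Suppose that, given $(a,\pi)$, the $d$ coordinates of the vectors $(\nu,z_1,\dots,z_n)$ are independent copies of a centered Gaussian vector in $\R^{n+1}$. Suppose that the covariance of its last $n$ entries is invertible and does not depend on $a$, and that $\sum_a\Cov(\nu,z_t\mid a,\pi)=0$ for all $t$ and $\pi$. Then every $\hat w$ computed from $z_1,\dots,z_n$ and independent randomness satisfies $\Pr(\hat w\cdot\nu\le0)\ge1/(2J)$.
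\end{lemma}

\begin{proof}
The tuple $(\pi,z_1,\dots,z_n,\hat w)$ is independent of $a$; condition on it. Given also $a$, the vector $\nu$ is Gaussian. Its mean $\nu_a$ is a linear function, the same for all $a$, of $(\Cov(\nu,z_t\mid a,\pi))_t$. So $\sum_a\nu_a=0$, and some $a$ has $\hat w\cdot\nu_a\le0$. This value has probability $1/J$, and given it, $\hat w\cdot\nu\le0$ with probability at least $\frac12$.
\end{proof}

Let $\mathcal E$ be the law of $\min\{E,2L\}$, where $E$ is a standard exponential variable. For $\kappa\in(0,\frac18]$, let $P_{\mu,u}$ be the law of $\mu-\zeta u+g$. Here $g\sim\mathcal N(0,I)$, and independently $\zeta=0$ with probability $1-\kappa$ and $\zeta\sim\mathcal E$ otherwise. Put $t_0=\max\{6,\log(4/\kappa)\}$ and $\theta=L/(4t_0)$.

\begin{lemma}\label{lem:hard}
Let $L$ be large in terms of $\kappa$, and let $(\mu,u)$ be typical. There is an admissible distribution $D_{\mu,u}$ such that $(1-2\kappa)D_{\mu,u}\le P_{\mu,u}$ as measures, and such that every unit vector $w$ with $w\cdot(\mu-\theta u)\le0$ has error more than $\epsilon$ on $D_{\mu,u}$.
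\end{lemma}

\begin{proof}
Let $w^*=\mu/\norm\mu$, and write $z=\mu-tu/\norm u+z'$ with $z'\perp u$. Define the convex function $\psi$ by $\psi(t)=t^2/2$ for $t\le t_0$ and $\psi(t)=t_0t-t_0^2/2$ for $t\ge t_0$. With $\varphi$ the standard Gaussian density on $u^\perp$, consider the log-concave function
\[
f(z)=(2\pi)^{-1/2}e^{-\psi(t)}\varphi(z')\,\one\{t\le L,\ w^*\cdot z\ge\gamma_1\}.
\]
Let $D_{\mu,u}$ have density $f/Z$, where $Z=\int f$.

\emph{Domination.} Under $P_{\mu,u}$, the vector $z'$ has density $\varphi$ and is independent of $t$, which is $\zeta\norm u$ plus a standard Gaussian. For $t\le t_0$, the event $\zeta=0$ contributes $(1-\kappa)(2\pi)^{-1/2}e^{-\psi(t)}$ to the density of $t$. For $t_0\le t\le L$, the values of $\zeta$ with $\zeta\norm u\in[t-1,t]$ form an interval of length at least $\frac12$ inside $[0,2t]$. They contribute at least
\[
(2\pi)^{-1/2}\cdot\tfrac\kappa2e^{-2t-1/2}\ge(2\pi)^{-1/2}e^{-3t}\ge(2\pi)^{-1/2}e^{-\psi(t)} ,
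\]
since $\kappa/4\ge e^{-t_0}\ge e^{-t}$ and $\psi(t)\ge t_0t/2\ge3t$. So the density of $P_{\mu,u}$ is at least $(1-\kappa)f$, and $Z\le1/(1-\kappa)$. Since $\psi(t)\le t^2/2$, the integral $Z$ is at least the $\mathcal N(\mu,I)$-measure of $\{t\le L,\ w^*\cdot z\ge\gamma_1\}$. For large $L$ this is at least $1-\kappa$. Hence $(1-\kappa)^2D_{\mu,u}\le P_{\mu,u}$.

\emph{Admissibility.} For a unit vector $v$, the mean of $(v\cdot(z-\mu))^2$ under $P_{\mu,u}$ is at most $1+8\kappa\le2$. By domination it is at most $4$ under $D_{\mu,u}$. So the covariance is at most $4I$, and the mean has norm at most $\norm\mu+2\le2\gamma_1$.

\emph{Error.} Let $t_1=\theta\norm u\le L/(2t_0)$, so that $t_1+1\le L$. Let $Q$ be the law of $z$ when $t$ is uniform on $[t_1-1,t_1+1]$ and $z'$ is independent with density $\varphi$. It is symmetric about $\mu-\theta u$, so $Q(w\cdot z<0)\ge\frac12$. Under $Q$ we have $w^*\cdot z\ge\frac54\gamma_1-L+w^*\cdot z'$, which is at least $\gamma_1$ with probability at least $\frac34$. On the support of $Q$ we have $\psi(t)\le t_0(t_1+1)\le L/2+t_0$. Comparing densities,
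\[
D_{\mu,u}(w\cdot z<0)\ge\frac14\cdot\frac{2(1-\kappa)}{\sqrt{2\pi}}\,e^{-L/2-t_0},
\]
which exceeds $2e^{-L}=\epsilon$ for large $L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
It suffices to prove each of the two terms separately.

\medskip\noindent\textbf{The confidence term.}
The uniform distributions on the unit balls around $\alpha e_1$ and $-\alpha e_1$ are admissible, and the errors of any halfspace on them sum to $1$. Let the adversary always return the same fixed sample. With probability $\eta^n$ the learner sees nothing else, so $\delta\ge\eta^n/2$. This gives $n\ge1$ and $n=\Omega(\log(2/\delta))$.

\medskip\noindent\textbf{The process.}
Let $p_J=(1-1/J)^2+1/J^2\ge1-2/J$ and $\kappa=1/(J^2p_J)\le1/J$, and define $t_0$ and $\theta$ from this $\kappa$. Put
\[
b=\frac{J\alpha^2}{\theta\sqrt d},\qquad H=b+\frac{2L}{\sqrt d}\le(4Jt_0+2)\frac{\alpha^2}{L\sqrt d}.
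\]
We show that the learner fails if $nH^2\le\frac14$. Since $\alpha^4=81\gamma^4d^2$, this gives $n=\Omega(L^2/(d\gamma^4))$. Note that $nH^2\le\frac14$ forces $d\ge16L^2$.

Draw $a$ uniformly from $\mathbb Z_J$. Independently draw a \emph{pattern} $\pi=(c_t,\zeta_t)_{t\le n}$, all of whose entries are independent. Each $c_t$ is uniform on $\mathbb Z_J$. Each $\zeta_t$ is $0$ with probability $1-1/J$ and has law $\mathcal E$ otherwise. Write $\bar\zeta_t=\zeta_t/\sqrt d$, and define vectors $h_e\in\R^n$ for $e\in\mathbb Z_J$, and a symmetric matrix $C$, by
\[
h_e(t)=\begin{cases}b+\bar\zeta_t&\text{if }e=c_t,\\-\bar\zeta_t&\text{if }e=c_t+1,\\0&\text{otherwise,}\end{cases}
\qquad\quad C_{st}=\one\{s=t\}-\bar\zeta_t\,h_{c_t+1}(s)\quad(s\le t).
\]
Then $\norm{h_a}\le\sqrt nH\le\frac12$ and $\norm{C-I}\le nH^2\le\frac14$, so the matrix
\[
\begin{pmatrix}1&h_a^\top\\h_a&C\end{pmatrix}
\]
is positive definite. Given $(a,\pi)$, let the $d$ coordinates of $(\bar u,\omega_1,\dots,\omega_n)$ be independent centered Gaussian vectors with this covariance. Draw $\mu\sim\mathcal N(0,\frac{\alpha^2}dI)$ independently, and set
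\[
u=\bar u/\sqrt d,\qquad z_t=\mu+\omega_t .
\]
Informally, the times with $c_t=a$ leak $u$. The times with $\zeta_t>0$ are tail events, genuine if $c_t+1=a$ and decoys otherwise.

\medskip\noindent\textbf{A malicious adversary can generate the process.}
Call a time $t$ \emph{honest} if either $\zeta_t=0$ and $c_t\ne a$, or $\zeta_t>0$ and $c_t+1=a$. In both cases $h_a(t)=-\bar\zeta_t$, and $C_{st}=\one\{s=t\}-\bar\zeta_th_a(s)$ for $s\le t$. Put $g_t=\omega_t+\bar\zeta_t\bar u$. Given $(a,\pi)$, in each coordinate,
\[
\Cov(g_t,\bar u)=h_a(t)+\bar\zeta_t=0,\qquad\Cov(g_t,\omega_s)=C_{st}+\bar\zeta_th_a(s)=\one\{s=t\}\quad(s\le t).
\]
So at an honest time $z_t=\mu-\zeta_tu+g_t$, where $g_t$ is a standard Gaussian vector independent of $(\mu,u,z_1,\dots,z_{t-1})$.

The law of $(\mu,u,z_1,\dots,z_{t-1})$ given $(a,\pi)$ involves only $a$ and the first $t-1$ entries of $\pi$. Hence $(c_t,\zeta_t)$ is independent of $(a,\mu,u,z_1,\dots,z_{t-1})$. Given these variables, $t$ is honest with probability $p_J$. Given also that it is honest, $\zeta_t$ has law $\mathcal E$ with probability $\kappa$ and is $0$ otherwise. For typical $(\mu,u)$, the conditional law of $z_t$ is therefore at least
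\[
p_JP_{\mu,u}\ge(1-2/J)(1-2\kappa)D_{\mu,u}\ge(1-\eta)D_{\mu,u}.
\]
Consider the adversary that knows $(a,\mu,u)$ and the past samples, and draws each dirty sample from the normalized difference between this conditional law and $(1-\eta)D_{\mu,u}$. It obeys Definition~\ref{def:mal} with clean distribution $D_{\mu,u}$, and it produces exactly the law of $z_1,\dots,z_n$ given $(a,\mu,u)$.

\medskip\noindent\textbf{The learner fails.}
Let $\nu=\mu-\theta u$. In each coordinate the covariance of $(z_1,\dots,z_n)$ is $C+\frac{\alpha^2}d\one\one^\top$, which does not depend on $a$. Since $\sum_ah_a(t)=b$,
\[
\sum_a\Cov(\nu,z_t\mid a,\pi)=\frac{J\alpha^2}d-\frac{\theta b}{\sqrt d}=0 .
\]
By Lemma~\ref{lem:cancel}, $\hat w\cdot\nu\le0$ with probability at least $1/(2J)$. Since $d\ge16L^2$ and $L$ is large, $(\mu,u)$ is typical except with probability $1/(4J)$. By Lemma~\ref{lem:hard} and averaging, there are $a$ and a typical $(\mu,u)$ for which the error exceeds $\epsilon$ with probability at least $1/(4J)>\delta$.
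\end{proof}

\subsection{Proof of Theorem~\ref{thm:look}}

\begin{proof}
\textbf{Upper bound.} Take $n=\lceil\beta^{-5}(\gamma^{-2}+\log\frac2\delta)\rceil$ and omit Step~\ref{st:embed}, so that $A=I$ and $\Gamma=\gamma$. Proposition~\ref{prop:reg} holds for every choice of the dirty samples, so it applies under lookahead. We have $8/(\beta N)\le\beta\gamma^2$, which gives \eqref{eq:sp}, and $n=\Ot(d)$. The proof of Theorem~\ref{thm:main} then goes through as in Case~1.

\medskip\noindent\textbf{Lower bound.} The confidence term, and $n\ge1$, follow as before. Suppose that $n\le d/(J\alpha)^2=1/(9J^2\gamma^2)$. Then $d\ge\alpha^2$ is large. Draw $a,c_1,\dots,c_n$ independently and uniformly from $\mathbb Z_J$. Given these, let the coordinates of $(\bar\mu,z_1,\dots,z_n)$ be independent centered Gaussian vectors with
\[
\Cov(\bar\mu,\bar\mu)=1,\qquad\Cov(z_s,z_t)=\one\{s=t\}+\frac{\alpha^2}d,\qquad\Cov(\bar\mu,z_t)=\frac\alpha{\sqrt d}\big(1-J\,\one\{c_t=a\}\big).
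\]
This is a covariance matrix, because the block of the $z_t$ is at least $I$ and the vector of cross-covariances has norm at most $1$. Put $\mu=\alpha\bar\mu/\sqrt d$. Given $a$, $(c_t)$ and $\mu$, the points $z_t$ with $c_t\ne a$ are independent with law $\mathcal N(\mu,I)$.

For typical $\mu$, let $D_\mu$ be $\mathcal N(\mu,I)$ conditioned on $\mu\cdot z\ge\gamma_1\norm\mu$. For large $L$ this event has probability at least $1-1/J$, so $D_\mu$ is admissible, as in Lemma~\ref{lem:hard}. Replace $z_t$ by a blank whenever $c_t=a$. Given $(a,\mu)$, the resulting sequence is i.i.d., with a law that is at least $(1-1/J)^2D_\mu\ge(1-\eta)D_\mu$. An adversary can therefore generate it with blanks only in dirty positions. With lookahead, it can then fill the blanks from their conditional law given $\mu$ and all the other points.

Lemma~\ref{lem:cancel} applies with $\nu=\mu$ and $\pi=(c_t)$. So with probability at least $1/(4J)>\delta$, the vector $\mu$ is typical and $\hat w\cdot\mu\le0$. In that case the error on $D_\mu$ is at least $\frac12-\frac1J>\epsilon$.
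\end{proof}

\subsection{The breakdown point}\label{app:break}

This is the two-point argument of \cite{KL93}. We return to the original scale. Let $k,d\ge2$, $r\ge2\gamma$ and $\eta=\frac1{k+1}$. Let $U_0$, $U_+$ and $U_-$ be uniform on the balls of radius $\min\{\sigma,\gamma/3\}$ around $2\gamma e_1$, $2\gamma e_2$ and $-2\gamma e_2$, all with label $+1$. The mixture $\frac{k-1}kU_0+\frac1kU_\pm$ satisfies Assumptions~\ref{as:margin} and \ref{as:mix} with $w^*=(e_1\pm e_2)/\sqrt2$. If the adversary samples from $U_\mp$, the learner sees the same distribution for both signs. The errors of any halfspace on $U_+$ and $U_-$ sum to $1$. Hence no learner achieves $\epsilon<\frac1{2k}$ with $\delta<\frac12$.

\section{Useful Lemmas}

\begin{lemma}[Standard tail bounds]\label{lem:facts}\leavevmode
\begin{enumerate}
\item[(a)] (Chernoff.) If $X_1,\dots,X_m\in[0,1]$ each have conditional mean at most $\theta$ given the past, then $\Pr(\sum_iX_i\ge2\theta m)\le e^{-\theta m/3}$.
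\item[(b)] (Chi-squared tails.) If $\Pi\in\R^{p\times h}$ has independent $\mathcal N(0,1/h)$ entries, then for fixed $x$ and $\theta\in(0,1)$, $\Pr\big(\big|\norm{\Pi^\top x}^2-\norm x^2\big|>\theta\norm x^2\big)\le2e^{-h\theta^2/8}$.
\item[(c)] (\cite{LV07}.) Linear images of log-concave distributions are log-concave. A real log-concave variable $X$ with variance at most $\sigma^2$ satisfies $\Pr(|X-\E X|\ge t\sigma)\le e^{1-t}$ for all $t>0$.
\end{enumerate}
\end{lemma}

\end{document}
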